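# Sparse von Neumann Winners without Uniqueness: A Fourth-Root Law for Dueling Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study dueling bandits with $K$ actions and an arbitrary preference matrix. Balsubramani et al. (2016) showed that a *unique* von Neumann winner of sparsity $s$ allows regret $\tilde O(\sqrt{sT})$ plus an instance-dependent constant. Without uniqueness, the known bounds are governed by the densest winner. We determine what the sparsest winner is worth. If some winner has sparsity $s\ge 2$, the optimal coefficient of $\sqrt T$ is $\tilde\Theta((sK)^{1/4})$. It improves to $\tilde O((sr)^{1/4})$ when the submatrix on the $m$ actions used by winners has rank $r$. We also find the whole trade-off with the worst case. Among algorithms with regret $\tilde O(\beta\sqrt T)$ on every matrix, the optimal coefficient for $s\le r+1$ is, up to logarithmic factors,
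$$((s-1)r)^{1/4}+(rm/\beta)^{1/3}+m/\beta .$$
One algorithm attains this without knowing $s$, $r$ or $m$.

**Keywords:** dueling bandits, zero-sum games, optimal design, lower bounds.

## 1. Introduction

A system that learns from people often sees only which of two options they preferred. The *dueling bandit problem* (Yue et al., 2012) models this feedback. Since preferences can be cyclic, no single action need be best. Dudík et al. (2015) therefore proposed the *von Neumann winner*, a distribution over actions that no action beats. Sparring two adversarial bandit algorithms gives regret $\tilde O(\sqrt{KT})$ against this benchmark.

Balsubramani et al. (2016) asked whether the number of actions that matter could replace $K$. When the winner is unique and has sparsity $s$, their SPAR2 algorithm has regret $\tilde O(\sqrt{sT})+C(P)$, and it keeps the worst-case bound. They left the removal of their assumptions open. Ito et al. (2025) dropped uniqueness for the weaker notion of pseudo-regret. In their bound, $s$ becomes the number $m$ of actions that appear in at least one winner.

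Uniqueness is generic among all matrices, but the structures that produce sparse winners tend to destroy it. Duplicating an action of a winner does so, and so does low rank. For instance, place the actions at the vertices of a regular polygon, with angles $\vartheta_i$, and let $P_{ij}=\sin(\vartheta_i-\vartheta_j)$, as in the disc game of Balduzzi et al. (2019). This matrix has rank two and a winner on at most three actions. The uniform distribution is also a winner, so the bounds above give only $\sqrt{KT}$.

In this paper we find the optimal dependence on sparsity and rank over all matrices. There are three conclusions.

1. A single sparse winner always helps. The optimal coefficient is $(sK)^{1/4}$, the geometric mean of $\sqrt s$ and $\sqrt K$.
2. Every matrix of rank $r\geq 2$ allows regret $\tilde O(\sqrt{rT})+C(P)$, with no features given to the learner. On the polygon the leading term is $O(\sqrt{T\log K})$.
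3. Unlike in the unique case, these gains have a price in worst-case regret. We determine that price, which has three regimes.

Our algorithm mostly plays a sparse winner. It spends a fixed fraction of its time on a dense winner, chosen by optimal design, in order to measure its own regret. It then cancels the measured regret in a short final phase. The upper bound also extends to zero-sum games that are not symmetric.

## 2. Dueling Bandits and von Neumann Winners

There are $K\ge2$ actions and an unknown matrix $P=-P^\top\in[-1,1]^{K\times K}$. In round $t\le T$ the learner picks actions $i(t)$ and $j(t)$, possibly equal. It observes an independent outcome in $\{\pm1\}$ with mean $P_{i(t),j(t)}$. The horizon $T$ is known.

The *count vector* of a set of rounds is $N=\sum_t (e_{i(t)}+e_{j(t)})/2$. Write
$$\operatorname{reg}(N)=\max_k (PN)_k .$$
The regret $R_T$ is $\operatorname{reg}(N)$ for the count vector of all $T$ rounds, exactly as in Dudík et al. (2015) and Balsubramani et al. (2016). The function $\operatorname{reg}$ is subadditive, positively homogeneous, $1$-Lipschitz for $\|\cdot\|_1$, and nonnegative on nonnegative vectors.

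Let $\Delta$ be the set of distributions on $[K]$, and let $\Delta_S$ be those supported in $S$. The von Neumann winners form the nonempty polytope $W=\{w\in\Delta:Pw\le0\}$. The *essential set* $E$ is the union of their supports. Our bounds use
$$s=\min_{w\in W}|\operatorname{supp}w|,\qquad m=|E|,\qquad r=\operatorname{rank}P_{E,E},\qquad d=\min\{s-1,r\}.$$
Always $d\le r\le m\le K$. If the winner is unique, then $m=s$.

## 3. The Algorithm

Algorithm 1 first finds an approximate sparse winner $x$ and an approximate dense winner $y$. It then plays a mixture of the two, while Algorithm 2 forecasts the regret that would remain after each possible repair. The parameter $\beta$ is the worst-case coefficient that the user is willing to accept.

---

**Algorithm 1** Test and Repair

**Input:** $T$, $\delta\in(0,1)$ and $\beta\ge\sqrt K$. Put $\ell=\ln(20K^2/\delta)$ and $h=(T/\ell)^{1/9}$. If $h<K^4$, go to Step 6.

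1. **Survey.** Duel each ordered pair $\lceil2\ell h^4\rceil$ times, and let $Q$ be the matrix of mean outcomes. Set
$$\hat W=\{v\in\Delta:Qv\le h^{-2}\mathbf 1\},\quad \hat E=\{k: v_k\ge 1/h\text{ for some }v\in\hat W\},\quad D=\hat W\cap\Delta_{\hat E}.$$
Let $z\in D$ maximize $z_{\min}=\min_{k\in\hat E}z_k$. If $D=\emptyset$ or $z_{\min}<1/h$, go to Step 6. Let $x\in D$ have the smallest possible support, and call that support $S$.

2. **Refine.** Duel each ordered pair $(i,j)\in\hat E^2$ another $\lceil2\ell h^6z_iz_j\rceil$ times. Obtain $\hat P$ from $Q$ by replacing these entries with the means of the new outcomes. Put $\eta=h^{-3}/z_{\min}$. Let $H_{ij}=\eta$ on $\hat E^2$ and $H_{ij}=h^{-2}$ elsewhere.

3. **Design.** Let the columns of $U_1$ and $U_2$ be the left singular vectors of $\hat P_{\hat E,S}$ and $\hat P_{\hat E,\hat E}$, respectively, whose singular values exceed $K\eta$. Let $U_3$ be the identity on $\mathbb R^{\hat E}$. Let $d_a$ be the number of columns of $U_a$. Choose
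$$y\in\arg\max_{v\in D}\sum_{a:\,d_a>0}\frac1{d_a}\ln\det\big(U_a^\top\operatorname{diag}(v)U_a\big).$$
Put $\Lambda=\operatorname{diag}(y)$ and $G_a=U_a(U_a^\top\Lambda U_a)^{-1}U_a^\top$, with $G_a=0$ if $d_a=0$. Choose $\alpha\in[1/h,1/2]$ to minimize
$$\Psi(\alpha)=\sqrt{d_1/\alpha}+\sqrt{\alpha d_2}+\frac{d_3}{\alpha\beta}.$$

4. **Test.** Let $T'$ be the number of remaining rounds minus $\lceil\ell h^8\rceil$. For $t=1,\dots,T'$, duel a pair drawn from $y\otimes x$ with probability $\alpha$, from $y\otimes y$ with probability $\alpha/2$, and from $x\otimes x$ otherwise.
   - If no plan is safe at time $t$ (Algorithm 2), let $b$ be a plan that was safe at time $t-1$, or $b=0$ if $t=1$. Go to Step 5.
   - If this never happens, let $b$ minimize $\max_kF_{T'}(b)_k$ among the plans that are safe at time $T'$.

5. **Repair.** Duel each action $k$ against itself $\lfloor b_k\rfloor$ times.

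6. **Spar.** Run sparring Exp3.P on all actions for the remaining rounds.

---

**Algorithm 2** Sub-procedure for evaluating repairs after round $t$ of Step 4

1. Let $N_t$ be the count vector of Step 4 so far, and let $p=(1-\alpha)x+\alpha y$.
2. Writing $o$ for the outcome of a duel $(i,j)$, let $X_t=\frac{1-\alpha}{\alpha}\sum o\,e_i$ over the $y\otimes x$ rounds. Let $Y_t=2\sum o\,e_i$ over the $y\otimes y$ rounds.
3. For $k\in\hat E$, set
$$u_{t,k}=(G_1X_t+G_2Y_t)_k,\qquad \omega_k=2\sqrt{T\ell\,\big(G_1(k,k)/\alpha+\alpha G_2(k,k)\big)},$$
$$u'_{t,k}=(X_t+Y_t)_k/y_k,\qquad \omega'_k=2\sqrt{T\ell/(\alpha y_k)}.$$
For $k\notin\hat E$, set $u_{t,k}=u'_{t,k}=t(\hat Pp)_k$ and $\omega_k=\omega'_k=Th^{-2}$.
4. A *plan* is a vector $b\in\mathbb R^K$ with $b\ge0$ and $\|b\|_1\le\ell h^8$. With $\chi=N_t-tp+b$, its two forecasts are
$$F_t(b)=u_t+\omega+\hat P\chi+H|\chi|,\qquad F'_t(b)=u'_t+\omega'+\hat P\chi+H|\chi|.$$
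The plan is *safe at time $t$* if $\max_kF'_t(b)_k\le62\beta\sqrt{T\ell}$.

---

Define
$$\Gamma_\beta=(dr)^{1/4}+(rm/\beta)^{1/3}+m/\beta .$$

**Theorem 1** *There is an absolute constant $C$ such that, for every $P$, $T$, $\delta$ and $\beta\ge\sqrt K$, Algorithm 1 satisfies with probability at least $1-\delta$*
$$R_T\le\min\Big\{C\beta\sqrt{T\ell},\ \ 37\,\Gamma_\beta\sqrt{T\ell}+(K\beta\kappa)^{C}\ell\Big\}.$$
*Here $\kappa=\kappa(P)$ is the finite condition number of Lemma 4.*

For the converse, an algorithm may depend on $T$ and on the class of matrices. We say that it has *coefficient* $\lambda>0$ on a class if every fixed $P$ in the class satisfies
$$\limsup_{T\to\infty}\Pr\nolimits_P[R_T>\lambda\sqrt T]\le1/10 .$$
This allows arbitrary instance-dependent lower-order terms. We say that it has *worst-case coefficient* $\beta$ if $\sup_P\Pr_P[R_T>\beta\sqrt T]\le1/10$ for all large $T$, where the supremum is over all $K\times K$ preference matrices.

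**Theorem 2** *Let $s\ge1$, $4\le r\le m\le K$, $m\ge10$ and $d=\min\{s-1,r\}$. Suppose an algorithm has coefficient $\lambda$ on the class of matrices whose three parameters are at most $s$, $r$ and $m$. Then $\lambda\ge c\,(dr)^{1/4}$, where $c>0$ is an absolute constant. If the algorithm also has worst-case coefficient $\beta\ge\sqrt K$, then $\lambda\ge c\,\Gamma_\beta$.*

The two theorems determine the trade-off to within a factor $O(\sqrt{\log K})$ in each coefficient. Substituting three values of $\beta$ gives the following.

| Worst-case coefficient $\beta$ | Bound on $\Gamma_\beta$ |
|---|---|
| $\sqrt K$ | $3\sqrt m$, which is $3\sqrt s$ for a unique winner |
| $K$ | $2\sqrt r+1$ |
| $K^{5/4}$ | $2(sr)^{1/4}+1$ |

The first row contains the guarantee of SPAR2, with a larger additive constant. The last row and Theorem 2 with $r=m=K$ give the $(sK)^{1/4}$ law. Theorem 2 with $m=K$ also gives $\lambda\beta\ge cK$, even when $r=4$.

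The only combinatorial step in the algorithm is the choice of $x$, for which one can try supports in order of size. The rest consists of linear programs, singular value decompositions and low-complexity optimization problems for $y$ and $\alpha$. The proof works for any $x\in D$ if $s$ is replaced by $|S|$. In particular, the first two rows of the table hold with $x=z$ and need no search.

## 4. Our Techniques

This section is informal. The proofs are in §5.

### 4.1. An Initial Idea

One might find a sparse winner and discard every other action. When the winner is unique this works, because the discarded actions lose by a fixed margin.

Without uniqueness they may tie. Suppose that actions 1 and 2 tie with each other, and that two more actions earn $\pm((1-\theta)x_1-\theta x_2)$ against a mixture $x$ of them. The pair supports the winner $(\theta,1-\theta)$, and an error of $\epsilon$ in $\theta$ costs $\epsilon T$. Duels within the pair reveal nothing about $\theta$. Regret $O(\sqrt T)$ thus requires playing the other actions a constant fraction of the time.

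### 4.2. Testing One Winner with Another

Exploration on that scale is affordable only if it follows another winner $y$. Suppose we give $y$ a fraction $\alpha$ of the time. Three costs arise.

- On $E$, the vector $Px$ lies in a space of dimension at most $d$. Learning it from $\alpha T$ duels costs $T\sqrt{d/(\alpha T)}$.
- The vector $Py$ is also imperfectly known, and it lies in a space of dimension $r$. This costs $\alpha T\sqrt{r/(\alpha T)}$.
- An action that appears to tie may actually be slightly better. Insuring against this costs $m\sqrt T/(\alpha\beta)$.

These are the terms of $\Psi$, and balancing them gives $\Gamma_\beta$.

An obstacle is that some actions have tiny weight in every winner. They cannot be sampled often, so their confidence intervals stay wide. Lemma 5 shows that the same actions are cheap to hedge against. After hedging, the learner pays only an *average* of the widths under a winner. A determinant-maximizing design over the winners controls exactly this average.

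### 4.3. Related Work

The closest results are those of Balsubramani et al. (2016) and Ito et al. (2025). Besides $\sqrt m$, the latter obtain the coefficient $\max_{w\in W}\sum_k\sqrt{w_k}-1$, up to a logarithm. This can be smaller than ours when every winner is nearly pure, but it equals $\sqrt K-1$ on the polygon. Their dynamics are uncoupled, whereas our learner controls both actions. Our lower bound concerns realized regret and makes no claim about pseudo-regret.

Abe et al. (2026) find the exact $\sqrt T$ coefficient of Thompson sampling for the cumulative duality gap, assuming a unique equilibrium. Hait et al. (2026) prove last-iterate rates without that assumption, with polynomial dependence on the number of actions.

Several of our tools are borrowed. Lemma 6 is a constrained form of the argument of Kiefer and Wolfowitz (1960), and the term $a=3$ in our design is the log-barrier, which Hait et al. (2026) also use. Estimating a subspace before regressing on it is familiar from low-rank bandits (Jun et al., 2019). Ito et al. (2025) also use an error bound for the set of equilibria. Trade-offs between favored instances and the worst case appear in superefficient estimation (Brown and Low, 1996) and in ordinary bandits (Lattimore, 2015). Our final change of measure follows their pattern.

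## 5. Analysis

### 5.1. Notation

Inequalities and absolute values are entrywise. We identify vectors supported on $\hat E$ with elements of $\mathbb R^{\hat E}$. Note that $T=\ell h^9$ and $\sqrt{T\ell}=\ell h^{9/2}$. When $h\ge K^4\ge16$, Steps 1 and 2 take at most $6\ell h^6$ rounds, so $T'\ge1$.

We use two standard bounds.

- Sparring Exp3.P for $n$ rounds has regret $O(\sqrt{Kn\ell})$ with probability at least $1-\delta/2$. See Dudík et al. (2015, §5), with Exp3.P tuned as in Bubeck and Cesa-Bianchi (2012).
- Consider at most $T$ i.i.d. centered variables, bounded in absolute value by $A$ and with variance at most $\sigma^2$. With probability at least $1-2e^{-\ell}$, all their partial sums have absolute value at most $\sqrt{2T\sigma^2\ell}+A\ell$ (Freedman, 1975).

### 5.2. Facts about von Neumann Winners

**Lemma 4** *For every $P$ there is a number $\kappa\ge1$ such that the following hold.*

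*(a) $(Pw)_k=0$ for all $w\in W$ and $k\in E$.*

*(b) Some $w^\circ\in W$ has $w^\circ_k\ge1/\kappa$ for $k\in E$ and $(Pw^\circ)_k\le-1/\kappa$ for $k\notin E$.*

*(c) For every $S$ and every $v\in\Delta_S$ with $\operatorname{reg}(v)<1/\kappa$, some $w\in W\cap\Delta_S$ has $\|v-w\|_1\le\kappa\operatorname{reg}(v)$.*

**Proof** For $w,w'\in W$ we have $0\ge w'^\top Pw=-w^\top Pw'\ge0$. So $Pw$ vanishes on the support of $w'$, which proves (a).

Tucker (1956) showed that every skew-symmetric $P$ admits $w\ge0$ with $Pw\le0$ and $w-Pw>0$. Normalizing this vector and using (a) gives (b).

Hoffman (1952) showed that the distance from a point to the solution set of a feasible linear system is at most a constant times its largest constraint violation. This gives (c) when $W\cap\Delta_S\neq\emptyset$. Otherwise $\operatorname{reg}$ has a positive minimum on $\Delta_S$, and (c) is vacuous for large $\kappa$. There are finitely many sets $S$. ■

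The next lemma gives the price of hedging against a vector of possible errors.

**Lemma 5** *For every $v\in\mathbb R^K$ there is $b\ge0$ with $\|b\|_1\le2\kappa\|v\|_\infty$ and*
$$\max_k(v+Pb)_k\le\max_{w\in W}w^\top v .$$

**Proof** Put $A=2\kappa\|v\|_\infty$. By the minimax theorem and skew-symmetry,
$$\min_{b\ge0,\ \|b\|_1\le A}\ \max_{\pi\in\Delta}\pi^\top(v+Pb)=\max_{\pi\in\Delta}\big(\pi^\top v-A\operatorname{reg}(\pi)\big).$$
Every $\pi\in\Delta$ is within $\ell_1$-distance $2\kappa\operatorname{reg}(\pi)$ of some $w\in W$. This follows from Lemma 4(c) if $\operatorname{reg}(\pi)<1/\kappa$, and otherwise from the fact that $\Delta$ has diameter 2. Hence $\pi^\top v-A\operatorname{reg}(\pi)\le w^\top v$. ■

### 5.3. The Design and the Worst-Case Bound

**Lemma 6** *Whenever Step 3 is reached, $y_{\min}:=\min_{k\in\hat E}y_k\ge z_{\min}/(3K)$. Moreover, for $a=1,2,3$:*

*(a) $G_a\Lambda G_a=G_a$, $\ G_a\Lambda U_a=U_a$, and $|G_a(k,i)|\le1/y_{\min}$.*

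*(b) $\sum_kw_kG_a(k,k)\le3d_a$ for every $w\in D$.*

**Proof** The objective is upper semicontinuous on the compact convex set $D$, and it is finite at $z$. So a maximizer $y$ exists, and the term $a=3$ forces $y>0$ on $\hat E$.

The two identities in (a) follow from the definition of $G_a$. The matrix $\Lambda^{1/2}G_a\Lambda^{1/2}$ is an orthogonal projection, so its entries lie in $[-1,1]$. This gives the bound in (a).

The derivative of the objective at $y$ in the direction $w-y$ is
$$\sum_{a:\,d_a>0}\Big(\frac1{d_a}\sum_kw_kG_a(k,k)-1\Big).$$
It is at most zero, and each $G_a(k,k)$ is nonnegative, which gives (b). Taking $a=3$ and $w=z$ yields $\sum_kz_k/y_k\le3K$, and hence the bound on $y_{\min}$. ■

Conditionally on Steps 1–3, the rounds of Step 4 are i.i.d. For the analysis, imagine that all $T'$ of them are drawn even if the algorithm leaves early. Under this conditional law, $\mathbb EN_t=tp$, and on $\hat E$,
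$$\mathbb Eu'_t=t(Pp)_{\hat E},\qquad \mathbb Eu_t=t(1-\alpha)G_1\Lambda(Px)_{\hat E}+t\alpha G_2\Lambda(Py)_{\hat E}.\tag{1}$$

**Lemma 7** *With probability at least $1-\delta$, the sparring bound holds in Step 6, and the following hold for the steps that are reached. First, $|Q-P|\le h^{-2}$ and $|\hat P-P|\le H$. Second, for all $t\le T'$ and $k\in\hat E$,*
$$|u_{t,k}-\mathbb Eu_{t,k}|\le\omega_k+\ell h^3,\qquad |u'_{t,k}-\mathbb Eu'_{t,k}|\le\omega'_k+\ell h^3,\qquad|N_{t,k}-tp_k|\le\sqrt{T\ell}.$$

**Proof** By Hoeffding's inequality and its maximal form, each bound on a matrix entry or on a coordinate of $N_t$ fails with probability at most $2e^{-\ell}$.

By Lemma 6, the increments of $u_{t,k}$ and $u'_{t,k}$ have absolute value at most $1/(\alpha y_{\min})\le3Kh^2\le h^3/2$. Lemma 6(a) also gives $\sum_iy_iG_a(k,i)^2=G_a(k,k)$. So the second moments of the increments are at most
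$$G_1(k,k)/\alpha+2\alpha G_2(k,k)\qquad\text{and}\qquad 2/(\alpha y_k),$$
respectively, and Freedman's inequality applies. The total failure probability is at most $(4K^2+6K)e^{-\ell}+\delta/2\le\delta$. ■

We work on this event until the end of §5.5. On it,
$$W\subseteq\hat W,\qquad \operatorname{reg}(v)\le2h^{-2}\ \text{ for all }v\in\hat W.\tag{2}$$
Also, since $N_t+b=tp+\chi$,
$$u_t+\omega-tPp\ \le\ F_t(b)-P(N_t+b)\ \le\ u_t+\omega-tPp+2H|\chi|.\tag{3}$$
The same inequalities hold with $F'_t,u'_t,\omega'$ in place of $F_t,u_t,\omega$.

**Proof of the first bound in Theorem 1** We add up the regrets of the steps. Step 6 costs $O(\sqrt{KT\ell})$. The other steps are run only if $K^2\le\sqrt h$.

Step 1 costs at most its length, which is at most $3K^2\ell h^4$. The count vector of Step 2 is within $\ell_1$-distance $K^2$ of $2\ell h^6z$, so by (2) that step costs at most $4\ell h^4+K^2$. Both costs are $O(\sqrt{T\ell})$.

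By (1), Lemma 7 and the primed form of (3), a plan $b$ that is safe at time $t$ satisfies
$$\operatorname{reg}(N_t+b)\le62\beta\sqrt{T\ell}+\ell h^3 .$$
Rounding $b$, and possibly playing one further round of Step 4, adds at most $K+1$. ■

### 5.4. Learning the Structure of the Winners

We write $O^*(A)$ for a quantity bounded in absolute value by $(K\beta\kappa)^{c}A$, with $c$ an absolute constant. We assume from now on that $h\ge(K\beta\kappa)^{c_0}$ for a large enough absolute constant $c_0$. Otherwise $R_T\le T\le(K\beta\kappa)^{9c_0}\ell$, and the second bound of Theorem 1 is immediate.

**Lemma 8** *The algorithm reaches Step 4, and the following hold.*

*(a) $\hat E=E$, $\ W\subseteq D$ and $z_{\min}\ge1/\kappa$.*

*(b) There are $w^x\in W\cap\Delta_S$ and $w^y\in W$ within $\ell_1$-distance $2\kappa h^{-2}$ of $x$ and $y$, respectively.*

*(c) $d_1\le d$, $\ d_2\le r$ and $d_3=m$.*

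*(d) $\mathbb Eu_{t,k}-t(Pp)_k=O^*(\ell h^4)$ for all $k\in E$ and $t\le T'$.*

*(e) $\Psi(\alpha)\le\min\{3\Gamma_\beta,5\beta\}$ and $1/\alpha\le5\beta^2$.*

**Proof** (a) By (2), $w^\circ\in\hat W$, so $E\subseteq\hat E$. By (2) and Lemma 4(c), each $v\in\hat W$ has $v_k\le2\kappa h^{-2}<1/h$ for $k\notin E$. So $\hat E=E$ and $W\subseteq D$. Since $w^\circ\in D$, we get $z_{\min}\ge1/\kappa\ge 1/h$.

(b) This follows from (2) and Lemma 4(c).

(c) The set $D$ contains a sparsest winner, so $|S|\le s$. The matrix $P_{E,S}$ is a submatrix of $P_{E,E}$, and $w^x$ lies in its kernel by Lemma 4(a). Its rank is therefore at most $d$. Its estimate has error at most $K\eta$ in operator norm, so Weyl's inequality gives $d_1\le d$. The same argument gives $d_2\le r$.

(d) Let $\tilde P=U_1U_1^\top\hat P_{E,S}$. Then $\|\tilde P-P_{E,S}\|_{\rm op}\le2K\eta\le2K\kappa h^{-3}$. Hence
$$(Px)_E=P_{E,S}(x-w^x)=\tilde P(x-w^x)+\varepsilon,\qquad\|\varepsilon\|_2=O^*(h^{-5}).$$
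By Lemma 6(a), $G_1\Lambda$ fixes the first term and has entries $O^*(1)$. So the entries of $G_1\Lambda(Px)_E-(Px)_E$ are $O^*(h^{-5})$. The same argument applies to $G_2$ and $y$. Now use (1) and $Th^{-5}=\ell h^4$.

(e) We have $\Psi(\alpha)\le\Psi(1/2)\le\sqrt{2K}+\sqrt{K/2}+2K/\beta\le5\beta$. Since $\Psi(\alpha)\ge1/(\alpha\beta)$, this also bounds $1/\alpha$.

Put $\zeta=m/\beta$ and
$$\alpha^*=\min\Big\{\tfrac12,\ \max\big\{\sqrt{d/r},\ (\zeta^2/r)^{1/3}\big\}\Big\},$$
with $\alpha^*=1/2$ if $r=0$. Then $\alpha^*\ge1/h$, and
$$\sqrt{\alpha^*r}\le\max\{(dr)^{1/4},(r\zeta)^{1/3}\},\qquad\sqrt{d/\alpha^*}\le\sqrt2\,(dr)^{1/4},\qquad\zeta/\alpha^*\le\max\{2\zeta,(r\zeta)^{1/3}\}.$$
By (c), $\Psi(\alpha)\le\Psi(\alpha^*)\le3\Gamma_\beta$. ■

### 5.5. Repairing the Regret

We now show that a single plan does well under both forecasts.

**Lemma 9** *For every $t\le T'$ there is a plan $b$ that is safe at time $t$ and satisfies*
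$$\max_kF_t(b)_k\le12\,\Psi(\alpha)\sqrt{T\ell}+O^*(\ell h^4).$$

**Proof** Put $B=\beta\sqrt{T\ell}$. Let $v_k=2\omega_k+(\omega'_k)^2/B$ for $k\in E$, and let $v_k=0$ otherwise. Since $W\subseteq D$, Jensen's inequality and Lemma 6(b) give
$$V:=\max_{w\in W}w^\top v\le4\sqrt{3T\ell\,(d_1/\alpha+\alpha d_2)}+\frac{12\,T\ell\,d_3}{\alpha B}\le12\,\Psi(\alpha)\sqrt{T\ell}\le60B .$$
Both $1/\alpha$ and $1/y_{\min}$ are $O^*(1)$, so $\|v\|_\infty=O^*(\ell h^{9/2})$. Lemma 5 gives $b'\ge0$ with $\|b'\|_1=O^*(\ell h^{9/2})$ and $(Pb')_k\le V-v_k$ for all $k$.

Let $w=(1-\alpha)w^x+\alpha w^y\in W$ and $\xi=N_t-tw$. The vector $\xi$ is supported on $E$, and $\|\xi\|_1=O^*(\ell h^7)$ by Lemmas 7 and 8(b). Define
$$L=\kappa\big(\|\xi\|_1+3\ell h^7\big),\qquad b=Lw^\circ-\xi+b'.$$
By Lemma 4(b), $b\ge0$. Also $\|b\|_1=O^*(\ell h^7)\le\ell h^8$, so $b$ is a plan. It satisfies
$$N_t+b=tw+Lw^\circ+b'.\tag{4}$$

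The vector $\chi=N_t-tp+b$ has $\|\chi\|_1=O^*(\ell h^7)$, and it agrees with $b'$ outside $E$. Therefore $(H|\chi|)_k$ is $O^*(\ell h^4)$ for $k\in E$ and $O^*(\ell h^5)$ for $k\notin E$.

First let $k\notin E$. By (3), (4) and Lemma 4(b),
$$F_t(b)_k=F'_t(b)_k\le-3\ell h^7+\|b'\|_1+2Th^{-2}+O^*(\ell h^5)\le0 .$$

Now let $k\in E$. By (4) and Lemma 4(a), $(P(N_t+b))_k=(Pb')_k\le V-v_k$. Combining this with (3) and Lemmas 7 and 8(d) gives
$$F_t(b)_k\le V-v_k+2\omega_k+O^*(\ell h^4)\le V+O^*(\ell h^4).$$
Since $2\omega'_k\le B+(\omega'_k)^2/B$, we also have
$$F'_t(b)_k\le V-v_k+2\omega'_k+O^*(\ell h^4)\le V+B+O^*(\ell h^4)\le62B .\qquad■$$

**Proof of the second bound in Theorem 1** By Lemma 9, Step 4 runs to its end. Let $b$ be the plan that it chooses. By (3) and Lemmas 7, 8 and 9,
$$\operatorname{reg}(N_{T'}+b)\le\max_kF_{T'}(b)_k+O^*(\ell h^4)\le36\,\Gamma_\beta\sqrt{T\ell}+O^*(\ell h^4).$$
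Steps 1 and 2 and the rounding of $b$ cost $O^*(\ell h^4)$. So does Step 6, which lasts at most $\lceil\ell h^8\rceil$ rounds. Since $\Gamma_\beta\ge1/\beta$, all the $O^*(\ell h^4)$ terms together are at most $\Gamma_\beta\,\ell h^{9/2}=\Gamma_\beta\sqrt{T\ell}$. ■

### 5.6. A Family of Hard Matrices

We turn to Theorem 2. We build matrices whose sparse winner can be located only by playing a dense winner, which must itself be learned. Set
$$q=\max\{1,\lfloor r/10\rfloor\},\qquad d'=\min\{s-1,q\},\qquad J=m-d'-2q-3 .$$
Then $r/20\le q\le m/10$, $\ 2q+2\le r$, $\ d'\ge d/20$ and $J\ge m-6q\ge0.4m$. There are four kinds of actions:

- *core* actions $\mathsf c_0,\dots,\mathsf c_{d'}$;
- *probes* $\mathsf p_j^+$ and $\mathsf p_j^-$ for $0\le j\le q$;
- *twins* $\mathsf t_1,\dots,\mathsf t_J$;
- $K-m$ *fillers*.

For a vector $N$, let $n_{\rm in}$ be its total mass on the core. Let $n_{\rm out}$ be its total mass on the probes and twins, and $n_{\rm fill}$ its total mass on the fillers.

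The parameters are $\nu\in(0,1/8]$, $\ \theta\in[\frac1{4d'},\frac3{4d'}]^{d'}$ and $\phi\in[\frac1{4q},\frac3{4q}]^q$. If $d'\ge1$, fix a map $a:[q]\to[d']$ whose fibers have size at most $2q/d'$. Define the linear forms
$$f_j(N)=N(\mathsf p_j^+)-N(\mathsf p_j^-)\quad(0\le j\le q),\qquad g_0(N)=\sum_iN(\mathsf t_i)-\nu\, n_{\rm out},$$
$$g_j(N)=N(\mathsf p_j^+)+N(\mathsf p_j^-)-\phi_jn_{\rm out}+N(\mathsf c_{a(j)})-\theta_{a(j)}n_{\rm in}\quad(1\le j\le q).$$
If $d'=0$, there is no $\theta$ and the last two terms are omitted. For non-fillers $i$ and $i'$, put
$$P_{ii'}=\tfrac14\big(f(e_i)^\top g(e_{i'})-g(e_i)^\top f(e_{i'})\big).$$
Put $P_{ii'}=1/2=-P_{i'i}$ if only $i'$ is a filler, and let the fillers tie with each other. Since $\|f(e_i)\|_1\le1$ and $\|g(e_i)\|_\infty\le1$, all entries lie in $[-\frac12,\frac12]$.

**Lemma 10** *The matrix $P$ belongs to the class of Theorem 2. For every $N\ge0$ and every twin $k$,*
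$$\operatorname{reg}(N)\ge\frac{n_{\rm fill}}2+\frac{|g_0(N)|}{32}+\frac1{16q}\sum_{j=1}^q|g_j(N)|,\tag{5}$$
$$(PN)_k\ge-\operatorname{reg}(N)/\nu.\tag{6}$$

**Proof** Put mass $\theta_i$ on $\mathsf c_i$ for $i\ge1$, and put the rest on $\mathsf c_0$. Both $f$ and $g$ vanish at this distribution, so it is a winner, and its sparsity is $d'+1\le s$. It strictly beats the fillers, so they are not essential by Lemma 4(a). The block of non-fillers has size $m$ and rank at most $2q+2\le r$.

Let $\phi_0=1-\nu-\sum_{j\ge1}\phi_j\ge1/8$. For signs $\sigma_0,\dots,\sigma_q$, let $y^\sigma$ put mass $\phi_j$ on $\mathsf p_j^{\sigma_j}$ and mass $\nu$ on the twin $k$. Then $g(y^\sigma)=0$ and $f_j(y^\sigma)=\sigma_j\phi_j$. Hence
$$\operatorname{reg}(N)\ge(y^\sigma)^\top PN=\frac{n_{\rm fill}}2+\frac14\sum_{j=0}^q\sigma_j\phi_jg_j(N).$$
The best choice of signs gives (5). For that choice we also have $0\le(y^\sigma)^\top PN\le\nu(PN)_k+\operatorname{reg}(N)$, which gives (6). ■

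Now fix $\nu$, and draw the coordinates of $\theta$ and $\phi$ independently and uniformly from their ranges. This prior does not depend on $T$. Run any algorithm, and let $N$ be its count vector.

Put $\gamma=1/240$ and $\rho=\gamma/q$. For a coordinate $\vartheta$ of $(\theta,\phi)$, let $\tau(\vartheta)$ be the number of rounds whose matrix entry depends on $\vartheta$. Set $\mu(\vartheta)=\min\{\tau(\vartheta)^{-1/2},\rho\}$.

**Lemma 11** *If $Z$ is a function of the history and of the parameters other than $\vartheta$, then*
$$\Pr\big[\,|\vartheta-Z|\le\gamma\mu(\vartheta)\,\big]\le6\gamma .$$

**Proof** Condition on the history and the other parameters, which fixes $Z$, $\tau$ and $\mu$. On its range, the posterior density $\pi$ of $\vartheta$ is proportional to $\prod_t(1+o_tP_{i(t),j(t)})$. Each factor is at least $1/2$ and is affine in $\vartheta$, with slope at most $1/2$ in absolute value. Therefore $(\ln\pi)''\ge-\tau$.

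Let $v$ be at distance at least $\rho$ from the ends of the range. For $0\le u\le\mu$,
$$\pi(v+u)+\pi(v-u)\ge2\sqrt{\pi(v+u)\pi(v-u)}\ge2e^{-\tau u^2/2}\pi(v)\ge\pi(v).$$
Integrating over $u$ gives $\pi(v)\le1/\mu$. So the points of this kind within $\gamma\mu$ of $Z$ have posterior mass at most $2\gamma$. The range has length at least $1/(2q)$, so the points within $\rho$ of its ends have prior mass at most $4\gamma$. ■

**Lemma 12** *Let $c_1=\gamma/256$. With probability at least $9/10$ over the prior and the run,*
$$R_T\ge c_1\min\big\{\sqrt{q\,n_{\rm out}},\ \rho\,n_{\rm out}\big\},\tag{7}$$
*and, if $d'\ge1$,*
$$R_T\ge c_1\,n_{\rm in}\min\big\{\sqrt{d'/n_{\rm out}},\ \rho\big\}.\tag{8}$$

**Proof** Call $j\in[q]$ *good* if
$$|g_j(N)|\ge\gamma\, n_{\rm out}\,\mu(\phi_j)\qquad\text{and, when }d'\ge1,\qquad|g_j(N)|\ge\gamma\, n_{\rm in}\,\mu(\theta_{a(j)}).$$
If $n_{\rm out}>0$, then $g_j(N)=-n_{\rm out}(\phi_j-Z)$ for some $Z$ as in Lemma 11. If $n_{\rm out}=0$, the first condition is trivial. The same reasoning applies to $n_{\rm in}$ and $\theta_{a(j)}$. So each $j$ fails to be good with probability at most $12\gamma$. By Markov's inequality, at least $q/2$ indices are good with probability at least $1-24\gamma=9/10$.

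An entry depends on $\phi_j$ only if it involves $\mathsf p_j^\pm$. It depends on $\theta_i$ only if it involves some $\mathsf p_j^\pm$ with $a(j)=i$. Hence
$$\sum_j\tau(\phi_j)\le2n_{\rm out},\qquad\sum_j\tau(\theta_{a(j)})\le4q\,n_{\rm out}/d'.$$
So at least $q/4$ good indices have $\tau(\phi_j)\le8n_{\rm out}/q$. Likewise, at least $q/4$ good indices have $\tau(\theta_{a(j)})\le16n_{\rm out}/d'$. Substituting each of these sets into (5) proves (7) and (8). ■

### 5.7. Limits on Low Regret Algorithms

**Proof of Theorem 2** Fix any $\nu\in(0,1/8]$. By the reverse Fatou lemma, for all large $T$ the event $R_T\le\lambda\sqrt T$ has probability at least $0.85$ under the prior. Its intersection $\mathcal G$ with the event of Lemma 12 thus has probability at least $3/4$. On $\mathcal G$, for large $T$, inequality (7) gives
$$n_{\rm out}\le\alpha T,\qquad\text{where }\ \alpha=\min\Big\{1,\ \frac{\lambda^2}{c_1^2q}\Big\}.\tag{9}$$

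*The fourth-root term.* If $d'=0$, then $d=0$ and there is nothing to prove. If $\alpha>1/2$, then $\lambda^2\ge c_1^2q/2\ge c_1^2\sqrt{d'q}/2$.

Otherwise, (5) and (9) give $n_{\rm in}\ge T/2-2\lambda\sqrt T\ge T/3$ on $\mathcal G$. For large $T$, inequality (8) then yields
$$\lambda\sqrt T\ge\frac{c_1T}3\sqrt{\frac{d'}{\alpha T}}.$$
Substituting the value of $\alpha$ gives $\lambda^2\ge c_1^2\sqrt{d'q}/3$. Since $d'q\ge dr/400$, the first claim follows.

*The other two terms.* Suppose that the worst-case coefficient is $\beta\ge\sqrt K$. Since $\Gamma_\beta\le3\beta$, we may assume $\lambda\le\beta/8$. Take $\nu=\lambda/\beta$.

On $\mathcal G$, inequalities (5) and (9) bound the total count of the twins by $\nu\alpha T+32\lambda\sqrt T$, which is at most $2\nu\alpha T$ for large $T$. Inequality (6) gives $(PN)_k\ge-\beta\sqrt T$ for every twin $k$.

Fix a large $T$ and a matrix $P$ in the family with $\Pr_P[\mathcal G]\ge3/4$. Some twin $k$ has $\mathbb E_P[N_k\mathbf 1_{\mathcal G}]\le2\nu\alpha T/J$. By Markov's inequality, the event
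$$\mathcal A=\Big\{N_k\le\min\{8\nu\alpha T/J,\ T/4\}\ \text{ and }\ (PN)_k\ge-\beta\sqrt T\Big\}$$
has $\Pr_P[\mathcal A]\ge1/2$.

Let $\epsilon=3\beta/\sqrt T$. Form $P'$ by adding $\epsilon$ to the off-diagonal entries of row $k$ and subtracting it from those of column $k$. On $\mathcal A$,
$$(P'N)_k=(PN)_k+\epsilon(T-N_k)\ge\tfrac54\beta\sqrt T .$$
The worst-case guarantee therefore gives $\Pr_{P'}[\mathcal A]\le1/10$.

Stop the algorithm just before it would exceed $16\nu\alpha T/J$ duels involving $k$. This never happens on $\mathcal A$, so the stopped history determines whether $\mathcal A$ occurs. Only duels involving $k$ distinguish $P$ from $P'$. For large $T$, each has Kullback–Leibler divergence at most $2\epsilon^2$. The chain rule and Pinsker's inequality give
$$2\,(0.4)^2\le\frac{32\,\nu\alpha T\epsilon^2}{J}=\frac{288\,\alpha\lambda\beta}{J}.$$
Thus $\alpha\lambda\ge m/(2250\beta)$. Using $\alpha\le1$ gives $\lambda=\Omega(m/\beta)$. Using $\alpha\le\lambda^2/(c_1^2q)$ gives $\lambda=\Omega((rm/\beta)^{1/3})$. ■

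Inequality (8) also shows why elimination fails here. Suppose $d'\ge1$ and an algorithm settles on the core, in the sense that $n_{\rm out}/T\to0$ in probability throughout the family. Then the argument above gives $\lambda\ge\frac{c_1}3\sqrt{d'/\alpha}$ for arbitrarily small $\alpha$. Such an algorithm has no finite coefficient.

### 5.8. General Zero-Sum Games

Let $A\in[-1,1]^{K_1\times K_2}$. In each round the learner picks a cell $(i_t,j_t)$ and sees a $\pm1$ outcome with mean $A_{i_tj_t}$. The sum of the two players' regrets is
$$\mathrm{Gap}_T=\max_i\sum_tA_{ij_t}-\min_j\sum_tA_{i_tj}.$$

**Corollary 13** *Suppose some equilibrium of $A$ has supports of sizes $s_1$ and $s_2$. Suppose the submatrix of rows and columns used by equilibria has rank at most $\varrho$, where $\varrho\ge1$. With $K=K_1K_2$, an algorithm that knows none of $s_1,s_2,\varrho$ achieves, with probability at least $1-\delta$,*
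$$\mathrm{Gap}_T=O\big(((s_1+s_2)\varrho)^{1/4}\sqrt{T\ell}\big)+C(A)\,\ell .$$

**Proof** Use the symmetrization $P_{(i,j),(i',j')}=(A_{ij'}-A_{i'j})/2$ of Brown and von Neumann (1950). To simulate a duel, play the cells $(i,j')$ and $(i',j)$. Then return either the first outcome or minus the second, according to a fair coin. Apart from one leftover round, $\mathrm{Gap}_T$ is four times the dueling regret.

The winners of $P$ are the joint distributions whose marginals form an equilibrium. Any two marginals with supports of sizes $s_1$ and $s_2$ have a coupling on at most $s_1+s_2-1$ cells. So $s\le s_1+s_2-1$. The essential block of $P$ is a difference of two matrices of rank at most $\varrho$, so $r\le2\varrho$. Apply Theorem 1 with $\beta=K^{5/4}$. ■

## 6. Conclusion

We have determined, up to logarithmic factors in $K$, how the leading term of dueling bandit regret depends on the sparsest winner, the size and rank of the essential set, and the worst-case guarantee. The square-root dependence on sparsity relies on uniqueness. In general the learner must test a sparse winner with a dense one, and the two costs balance at a fourth root.

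Our additive constant is a polynomial of high degree, which we have not tried to reduce. The instance-dependent bound also applies only at the known horizon, after the repair. Two natural next steps are an anytime algorithm with a short burn-in, and bounds that interpolate between exact and approximate ties.
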